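# Local minima of quadratic forms on convex cones with free variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a proper convex cone $C$, we ask how many local minimal values a quadratic form can have on the unit vectors of $C\times\mathbb R^m$. The maximum stays bounded as $m$ grows if and only if $C$ is polyhedral. For every other proper cone it is at least $m+2$, and we determine all cases of equality. If $C$ is semialgebraic and not polyhedral, the maximum grows linearly in $m$. For such cones we also obtain a dimension-free logarithmic bound, sharp in order, on the number of values lying a prescribed relative distance below the minimum over the free variables.

**Keywords** Convex cones · Local minima · Lineality space · Ellipsoidal cones · Cone-constrained eigenvalues

**Mathematics Subject Classifications** 15A18 · 52A20 · 90C26 · 14P10

## 1 Introduction

### 1.1 The question and the purpose of this paper

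Let $\mathrm{Sym}(n)$ be the space of real symmetric matrices of order $n$, with the operator norm. For $A\in\mathrm{Sym}(n)$ and a non-zero closed convex cone $K\subset\mathbb R^n$, consider the problem

$$\text{minimize } q_A(x)=\langle x,Ax\rangle\quad\text{subject to } x\in K,\ \|x\|=1. \tag{1}$$

As in Seeger and Torki [9], $\lambda_{\min}(A,K)$ is the optimal value of (1), and $\sigma_{\rm locmin}(A,K)$ is the set of values of its local solutions. This set is contained in the $K$-spectrum

$$\sigma(A,K)=\{\lambda:\ Ax-\lambda x\in K^+\text{ and }\langle x,Ax-\lambda x\rangle=0\text{ for some }x\in K\setminus\{0\}\},$$

where $K^+$ is the dual cone. Our object of study is

$$\kappa(K)=\sup_{A\in \mathrm{Sym}(n)}\ \mathrm{card}[\sigma_{\rm locmin}(A,K)].$$

Unless $K$ is a subspace, there are orthonormal coordinates on its span in which

$$K=C\times\mathbb R^m,$$

with $C\subset\mathbb R^k$ *proper*, that is, closed, convex, pointed and with non-empty interior. Throughout the paper $C$ is proper and $K$ has this form. We write $x=(u,w)$ and call $w_1,\dots,w_m$ the *free variables*. They parametrize the lineality space $L=\{0\}\times\mathbb R^m$.

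A half-space $\mathbb R_+\times\mathbb R^m$ carries at most two local minimal values, however large $m$ is [9, Corollary 3]. More generally, if $C$ is polyhedral, then $\kappa(C\times\mathbb R^m)$ is at most the number of faces of $C$ [9, Proposition 5]. This raises the following question:

> For which cones $C$ can the number of local minimal values be bounded independently of the number of free variables, and how fast does it grow for the others?

Our answer has three parts.

- Only polyhedral cones admit such a bound. Every other $C$ satisfies $\kappa(C\times\mathbb R^m)\ge m+2$, with no regularity assumption (Theorem 1).
- Among non-polyhedral cones, equality holds exactly for the ellipsoidal cones whose smallest and largest half-apertures satisfy $\cos\theta_{\min}\le\sqrt2\cos\theta_{\max}$ (Theorem 2). These include all Lorentz cones of dimension at least three.
- If $C$ is semialgebraic and not polyhedral, the growth is linear in $m$ (Theorem 3). For such $C$, with $m\ge1$, $\|A\|\le1$ and $0<\varepsilon\le1/2$, the largest possible number of local minimal values not exceeding $\lambda_{\min}(A,L)-\varepsilon$ is of order $\min\{m,\log(1/\varepsilon)\}$ (Theorem 4). The constants depend only on $C$.

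### 1.2 Earlier work

We use two facts from [9]. A local solution in the relative interior of $K$ is global [9, Proposition 3]. A local solution in the relative interior of a face minimizes $q_A$ over the unit vectors in the span of that face [9, Theorem 2]. Since every face contains $L$, for $m\ge1$ one has

$$\lambda\le\lambda_{\min}(A,L)\qquad\forall\lambda\in\sigma_{\rm locmin}(A,K), \tag{2}$$

with equality if $\lambda$ comes from a local solution in $L$.

Counting faces gives no information for a curved cone, yet dimension-free bounds are known for some curved constraints. Martínez [6] proved that a quadratic function has at most one local non-global minimizer on a ball or a sphere. Ai, Zhang and Yuan [1] obtained the bound two for a single quadratic constraint, under joint definiteness of the Hessians. Theorem 1 shows that no bound of this kind holds for (1) on a three-dimensional Lorentz cone with free variables. Optimality conditions for homogeneous problems with two quadratic constraints are developed in [10].

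Nishijima [7] recently proved that $\mathrm{card}[\sigma(A,K)]$ is bounded uniformly in $A$ when $K$ is definable in an o-minimal structure. The explicit bound for semialgebraic cones in [7, Theorem 4.3] is exponential in the ambient dimension, and hence in $m$. Theorem 3 reduces the dependence on $m$ to the optimal linear one.

## 2 Each free variable adds a local minimal value

Fix a linear form $a$ that is positive on $C\setminus\{0\}$. The base

$$D=\{u\in C: a(u)=1\}$$

is compact and convex. Open sets, closures (cl) and boundaries (bd) of subsets of $D$ are taken in the topology of $D$. We identify affine functions on $D$ with linear forms on $\mathbb R^k$, and polynomials of degree at most two on $D$ with quadratic forms.

A *shadow* is a set $P=\pi(D)$, where $\pi$ is an affine map from the affine hull of $D$ onto $\mathbb R^2$. By a theorem of Klee [4], a convex body of dimension at least two is a polytope if all its two-dimensional projections are polygons. Thus a non-polyhedral $C$ has a shadow with infinitely many extreme points.

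**Definition 1** A non-empty compact set $F\subset D$ is a *pivot* if, for every neighborhood $V$ of $F$, there is a linear form $\ell$ that vanishes on $F$, is positive somewhere on $D$, and satisfies $\{u\in D:\ell(u)\ge0\}\subset V$.

**Lemma 1** *Let $P=\pi(D)$ be a shadow and let $o$ be an accumulation point of its extreme points. Then $D\cap\pi^{-1}(o)$ is a pivot. In particular, a pivot exists whenever $C$ is not polyhedral.*

*Proof* The point $o$ is extreme, because it lies neither in the interior of $P$ nor in the relative interior of an edge. Take distinct extreme points $p_i\ne o$ converging to $o$. The line $\Delta_i$ through $o$ and $p_i$ meets $P$ exactly in $[o,p_i]$. Since $o$ belongs to at most two edges, at most two of these lines support $P$.

Fix $z\in P\setminus\{o\}$. For large $i$ there is an affine function $h_i$ that vanishes on $\Delta_i$, is negative at $z$, and is positive somewhere on $P$. Suppose that $y_i\in P$ and $h_i(y_i)\ge0$. Then $[z,y_i]$ meets $[o,p_i]$, so every cluster point $y$ of $(y_i)$ satisfies $o\in[z,y]$. Extremality gives $y=o$.

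The sets $P\cap\{h_i\ge0\}$ therefore shrink to $o$. By compactness of $D$, the form $\ell=h_i\circ\pi$ meets the requirements for large $i$. □

Given a quadratic form $f$, linear forms $\ell_j$ and numbers $d_j>0$, define $A$ by

$$q_A(u,w)=f(u)+\sum_{j=1}^m\Big(d_jw_j^2-2\sqrt{d_j}\,w_j\ell_j(u)\Big). \tag{3}$$

For $t>0$, completing squares shows that the minimum of $q_A(u,w)+t\|(u,w)\|^2$ over $w$ is attained and equals

$$\Phi_t(u)=f(u)+t\|u\|^2-\sum_{j=1}^m\frac{d_j}{d_j+t}\,\ell_j(u)^2 .$$

**Lemma 2** *Let $U\subset D$ be open and $0<t<t'$. Suppose that*

*(a) $\Phi_t\ge0$ on $\mathrm{bd}\,U$,*

*(b) $\Phi_t<0$ at some point of $U$,*

*(c) $\Phi_{t'}>0$ on $\mathrm{cl}\,U$.*

*Then the form (3) has a local minimal value in $(-t',-t)$.*

*Proof* By continuity, $\min_{\mathrm{cl}\,U}\Phi_s=0$ for some $s\in(t,t')$. Since $\Phi_s>\Phi_t$ on $D$, this minimum is attained at a point $u^*\in U$. The form $q_A+s\|\cdot\|^2$ vanishes at $(u^*,w^*)$ for a suitable $w^*$. It is non-negative on

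$$\{(ru,w):r>0,\ u\in U,\ w\in\mathbb R^m\},$$

which is a neighborhood of that point in $K$. Normalizing $(u^*,w^*)$ gives a local solution of value $-s$. □

**Definition 2** For a quadratic form $f$, put $\rho_f(u)=f(u)/\|u\|^2$. A *well* of $f$ is a non-empty open set $U\subset D$ such that $\min_{\mathrm{cl}\,U}\rho_f<\min_{\mathrm{bd}\,U}\rho_f$. The left-hand side is the *value* of the well.

**Proposition 1** *Let $F$ be a pivot. Suppose that some $f$ has $N\ge1$ pairwise disjoint wells, all with values smaller than $\min_F\rho_f$. Then*

$$\kappa(C\times\mathbb R^m)\ge N+m\qquad\forall m\ge0 .$$

*Proof* *Step 1: separating the values.* The hypotheses persist, with the same wells $U_1,\dots,U_N$, under small perturbations of $f$. The value $v_i$ of $U_i$ is a finite concave function of $f$, so it is differentiable almost everywhere [8, Theorem 25.5]. Where it exists, its differential is $g\mapsto\rho_g(u_i)$, with $u_i\in U_i$ a minimizer.

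Distinct points of $D$ give distinct functionals. Hence, near the given $f$, each closed set $\{v_i=v_j\}$ with $i\ne j$ has empty interior. We may therefore assume that the $v_i$ are distinct. After subtracting a multiple of $\|u\|^2$ from $f$, we may also assume that all $v_i$ are negative and that $f>0$ on $F$.

Choose disjoint intervals $[t_i,t_i']\subset(0,\infty)$ with $t_i<-v_i<t_i'$ and $-t_i<\min_{\mathrm{bd}\,U_i}\rho_f$. Then choose $0<\eta<\min_Ff$ so that, for every $i$,

$$f+t_i\|\cdot\|^2>\eta\ \text{ on }\mathrm{bd}\,U_i,\qquad f+t_i'\|\cdot\|^2>\eta\ \text{ on }\mathrm{cl}\,U_i. \tag{4}$$

*Step 2: choosing the data in (3).* Put $d_0=\min_it_i$. Suppose that $d_i$ and $\ell_i$ have been chosen for $1\le i<j$, with $\ell_i=0$ on $F$. Then

$$V_j=\Big\{u\in D: f(u)-\sum_{i<j}\ell_i(u)^2>\eta\Big\}$$

is a neighborhood of $F$. Let $\ell_j$ be given by Definition 1 for $V_j$, and set $W_j=\{u\in D:\ell_j(u)>0\}$. Multiply $\ell_j$ by a large positive constant, so that

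$$\tfrac12\ell_j(u)^2>f(u)+d_0\|u\|^2\quad\text{for some }u\in W_j. \tag{5}$$

Finally take $0<d_j\le d_{j-1}/2$ with $d_j\max_D\ell_j^2\le2^{-j}\eta\,d_{j-1}$. These choices ensure that, for every $j\ge1$,

$$\sum_{i\ge j}\frac{d_i}{d_i+t}\,\ell_i^2\le\eta\quad\text{on } D\text{ whenever }t\ge d_{j-1}. \tag{6}$$

*Step 3: counting.* By (6) with $j=1$, one has

$$f+t\|\cdot\|^2-\eta\le\Phi_t\le f+t\|\cdot\|^2\quad\text{on }D\text{ for }t\ge d_0 .$$

In view of (4), Lemma 2 applies to $(U_i,t_i,t_i')$. This gives $N$ distinct local minimal values below $-d_0$.

The lemma also applies to $(W_j,d_j,d_{j-1})$ for $1\le j\le m$. Condition (c) follows from $\mathrm{cl}\,W_j\subset V_j$ and (6). Condition (a) follows from the same inclusion, from $\ell_j=0$ on $\mathrm{bd}\,W_j$, and from (6) with $j+1$ in place of $j$. Condition (b) follows from (5). We obtain one further value in each of the disjoint intervals $(-d_{j-1},-d_j)$. □

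**Theorem 1** *If the proper cone $C$ is not polyhedral, then $\kappa(C\times\mathbb R^m)\ge m+2$ for all $m\ge0$.*

*Proof* Let $F$ be a pivot. Applying Definition 1 with $V\ne D$ gives a form $\ell$ that vanishes on $F$ and takes both signs on $D$. For small $\eta>0$, the sets $D\cap\{\ell>0\}$ and $D\cap\{\ell<0\}$ are wells of $f=\eta a^2-\ell^2$ with negative values, whereas $f>0$ on $F$. Proposition 1 applies with $N=2$. □

**Corollary 1** *Let $C\subset\mathbb R^k$ be a proper cone and $\mathcal H$ a separable infinite-dimensional real Hilbert space. The following are equivalent:*

*(a) $C$ is polyhedral.*

*(b) $\sup_m\kappa(C\times\mathbb R^m)<\infty$.*

*(c) $\kappa(C\times\mathbb R^m)\le m+1$ for some $m$.*

*(d) Every compact self-adjoint operator on $\mathbb R^k\times\mathcal H$ has finitely many local minimal values on the unit vectors of $C\times\mathcal H$.*

*Proof* The facial bound of [9] gives (a)⇒(b). Clearly (b)⇒(c), and Theorem 1 gives (c)⇒(a).

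Any finite family of local solutions in $C\times\mathcal H$ lies in $C\times\mathcal H_0$ for some finite-dimensional subspace $\mathcal H_0$, and its members remain local solutions there. Hence (b)⇒(d).

If (a) fails, use the whole sequence $(d_j,\ell_j)$ of Step 2 in (3). Both $\sum d_j$ and $\sum d_j\|\ell_j\|^2$ are finite, so (3) defines a Hilbert–Schmidt operator. The series in $\Phi_t$ converges uniformly on $D$ for $t$ bounded away from zero, and the minimizing $w$ is square summable. Lemma 2 and Step 3 thus apply unchanged and give infinitely many local minimal values. □

## 3 Ellipsoidal cones and obtuse angles

A cone $C\subset\mathbb R^k$, $k\ge3$, is *ellipsoidal* if its base $D$ is an ellipsoid. In suitable orthonormal coordinates,

$$C=\Big\{u: u_k\ge\Big(\sum_{i<k}u_i^2\cot^2\theta_i\Big)^{1/2}\Big\}, \tag{7}$$

with half-apertures $\pi/2>\theta_{\max}=\theta_1\ge\dots\ge\theta_{k-1}=\theta_{\min}>0$. The Lorentz cone has all $\theta_i=\pi/4$. On $\mathbb R^k\times\mathbb R^m$ put

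$$J=\mathrm{diag}(\cot^2\theta_1,\dots,\cot^2\theta_{k-1},-1,0,\dots,0),\qquad \tau=\tan^2\theta_{\min},\qquad B=I-\tau J.$$

Then $K=\{x:q_J(x)\le0,\ u_k\ge0\}$, $L=\ker J$, and $B$ is positive semidefinite.

In [9, Proposition 6(b)], local solutions with different values on a two-dimensional face and on one of its edges are shown to form an obtuse angle. For ellipsoidal cones a similar conclusion holds without any incidence between faces.

**Lemma 3** *Let $C$ be ellipsoidal. If $x,x'$ are local non-global solutions of (1) with values $\lambda<\lambda'$, then $\langle x,Bx'\rangle<0$.*

*Proof* Both points lie on the boundary of $K$, so $q_J(x)=q_J(x')=0$. By (2), $x\notin L$. Thus $x$ locally minimizes $q_{A-\lambda I}$ under the single constraint $q_J\le0$, whose gradient at $x$ is non-zero. The first- and second-order necessary conditions give $\nu\ge0$ such that $H=A-\lambda I+\nu J$ satisfies

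$$Hx=0,\qquad q_H\ge0\ \text{ on }(Jx)^\perp. \tag{8}$$

Suppose first that $x'\in L$. Then $Jx'=0$, and (8) yields $\langle x',Ax\rangle=\lambda\langle x',x\rangle$. Local minimality of $x'$ gives, for small $s>0$,

$$0\le q_{A-\lambda'I}(x'+sx)=(\lambda-\lambda')\big(2s\langle x,x'\rangle+s^2\big).$$

Hence $\langle x,Bx'\rangle=\langle x,x'\rangle<0$.

Suppose now that $x'\notin L$. Then the analogue of (8) holds at $x'$, with $H'=A-\lambda'I+\nu'J$. By the Cauchy–Schwarz inequality, $\langle x,Jx'\rangle\le0$. Equality is impossible, because $q_{H'}(x)=\lambda-\lambda'<0$. Write

$$H-H'=(\lambda'-\lambda)(B-\mu J),\qquad \mu=\frac{\nu'-\nu}{\lambda'-\lambda}-\tau .$$

Since $Hx=H'x'=0$, we get $\langle x,Bx'\rangle=\mu\langle x,Jx'\rangle$. It remains to prove that $\mu>0$.

Let $\bar x$ be a global solution. Since $x$ is not global and $\nu\ge0$, one has $q_H(\bar x)<0$. Choose $s\in\mathbb R$ with $v=\bar x+sx\in(Jx')^\perp$. Then

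$$q_H(v)=q_H(\bar x)<0\le q_{H'}(v),$$

so $\mu\,q_J(v)>q_B(v)\ge0$. Moreover $q_J(v)\ge0$. Otherwise $v$ or $-v$ would be interior to $K$, and Cauchy–Schwarz would give $\langle v,Jx'\rangle\ne0$. Therefore $\mu>0$. □

**Proposition 2** *If $C$ is ellipsoidal and*

$$\cos\theta_{\min}\le\sqrt2\,\cos\theta_{\max}, \tag{9}$$

*then $\kappa(C\times\mathbb R^m)=m+2$ for all $m\ge0$.*

*Proof* Condition (9) says that $0\le\tan^2\theta_i-\tau\le1+\tau$ for all $i$. For $x,x'\in K$, put $y_i=u_i\cot\theta_i$ and $y_i'=u_i'\cot\theta_i$. Then $\|y\|\le u_k$ and $\|y'\|\le u_k'$, so

$$\langle x,Bx'\rangle=\sum_{i<k}(\tan^2\theta_i-\tau)y_iy_i'+(1+\tau)u_ku_k'+\langle w,w'\rangle\ \ge\ \langle w,w'\rangle .$$

Choose one local solution for each non-global local minimal value. By Lemma 3, their free parts have pairwise negative inner products. Such a family in $\mathbb R^m$ has at most $m+1$ members. Adding the global value gives $\kappa(K)\le m+2$, and Theorem 1 gives the reverse inequality. □

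*Remark 1* Condition (9) holds for every circular cone. It also holds for every ellipsoidal cone that is infra-dual, meaning $C\subset C^+$, since then $\theta_{\max}\le\pi/4$. For circular cones and $m=0$, the upper bound is essentially the theorem of Martínez [6].

## 4 Which cones attain the bound?

To exclude all other cones, it suffices to produce three wells in Proposition 1. The next lemma reduces this task to a construction on the boundary curve $\partial P$ of a shadow.

**Lemma 4** *Let $F$ be a pivot and $P=\pi(D)$ a shadow. Let $g,h$ be polynomials of degree at most two on $\mathbb R^2$, with $h>0$ in the interior of $P$. For $y\in P$ define*

$$\psi(y)=\begin{cases}\min\{g(y)/\|u\|^2:u\in D,\ \pi(u)=y\}&\text{if }h(y)=0,\\ +\infty&\text{otherwise.}\end{cases}$$

*Let $y_1,y_2,y_3$ cut $\partial P$ into three open arcs. Suppose that each arc contains a point $z$ with $\psi(z)<\psi(y)$ whenever $y$ is an endpoint of that arc or a point of $\pi(F)$. Then $\kappa(C\times\mathbb R^m)\ge m+3$ for all $m\ge0$.*

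*Proof* Join an interior point of $P$ to $y_1,y_2,y_3$. Removing these segments leaves three sectors, one for each arc. Their preimages in $D$ are disjoint and open.

Let $U$ be one of these preimages and $z$ the point of the corresponding arc. Let $\Sigma$ be the union of $F$ and the preimages of the two segments adjacent to the sector. This compact set contains $\mathrm{bd}\,U$.

Take $f=(g+Mh)\circ\pi$. At each $u\in\Sigma$, the number $\rho_f(u)$ is non-decreasing in $M$ and eventually exceeds $\psi(z)$. By compactness, $\min_\Sigma\rho_f>\psi(z)$ for large $M$. On the other hand, $\rho_f$ takes the value $\psi(z)$ at a point of $U$. So, for large $M$, the three preimages are wells with values below $\min_F\rho_f$, and Proposition 1 applies. □

**Corollary 2** *Let $F$ be a pivot. Suppose that a shadow $P=\pi(D)$ has an edge $e$ and an exposed point $p$ such that $e$, $\{p\}$ and $\pi(F)$ are pairwise disjoint. Then $\kappa(C\times\mathbb R^m)\ge m+3$ for all $m\ge0$.*

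*Proof* Let $h$ be the product of two affine functions that are non-negative on $P$ and whose zero sets in $P$ are $e$ and $\{p\}$. Take for $y_1$ the midpoint of $e$, and for $y_2,y_3$ one point in each component of $\partial P\setminus(e\cup\{p\})$. The points $z$ are $p$ and the two endpoints of $e$.

Let $g(y)=\eta-\|y-y_1\|^2$ with $\eta>0$ small. Then $\psi<0$ at the points $z$, while $\psi>0$ at $y_1,y_2,y_3$ and on $\pi(F)$. Lemma 4 applies. □

**Theorem 2** *For a non-polyhedral proper cone $C$, the following are equivalent:*

*(a) $\kappa(C\times\mathbb R^m)=m+2$ for some $m\ge0$.*

*(b) $\kappa(C\times\mathbb R^m)=m+2$ for all $m\ge0$.*

*(c) $C$ is ellipsoidal and $\cos\theta_{\min}\le\sqrt2\cos\theta_{\max}$.*

*Proof* Proposition 2 gives (c)⇒(b), and (b)⇒(a) is clear. We assume that (c) fails and prove that $\kappa(C\times\mathbb R^m)\ge m+3$ for every $m$. Since not all shadows are polygons, the following four cases are exhaustive.

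*Case 1: some shadow $P$ has no edge and is not an ellipse.* By John's theorem [3], the ellipse $E$ of least area containing $P$ touches $\partial P$ in at least three points $z_1,z_2,z_3$. Let $h$ be a quadratic polynomial that is positive inside $E$ and zero on $\partial E$.

Choose $y_1,y_2,y_3$, one in each open arc of $\partial P$ determined by the $z_i$. Since $P\ne E$, we can arrange that $h(y_3)>0$. All points of $\partial P$ are extreme, so $F=D\cap\pi^{-1}(y_3)$ is a pivot.

The line $\Delta$ through $y_1,y_2$ contains no $z_i$. For small $\eta>0$, the polynomial $g=\eta-\mathrm{dist}(\cdot,\Delta)^2$ is therefore negative at the $z_i$ and positive at $y_1,y_2$. Lemma 4 applies.

*Case 2: some shadow $P$ has an edge and is not a polygon.* We first find an edge $e$ and an accumulation point $o$ of extreme points with $o\notin e$. Start with any edge $e_0$. If it misses an accumulation point, take $e=e_0$. Otherwise the extreme points in the open arc $\partial P\setminus e_0$ form an infinite, locally finite subset of that arc. Two consecutive ones bound an edge $e$ disjoint from $e_0$, and any accumulation point can serve as $o$.

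By Straszewicz's theorem [8, Theorem 18.6], the exposed points are dense among the extreme points. Hence some exposed point $p$ lies outside $e\cup\{o\}$. Corollary 2 applies with $F=D\cap\pi^{-1}(o)$.

*Case 3: every shadow is a polygon or an ellipse, and both types occur.* Identify the affine hull of $D$ with $\mathbb R^{k-1}$. Up to translation, a shadow is given by two independent linear forms on this space, and its type depends only on the plane they span.

There are two planes of different types that share a line. Indeed, if two planes of different types meet only at zero, then a plane spanned by one vector from each differs in type from one of them. We thus obtain independent forms $b_0,b_1,c$ such that the shadow

$$P_t=\big((1-t)b_0+tb_1,\ c\big)(D),\qquad 0\le t\le1,$$

is an ellipse for $t=0$ and a polygon for $t=1$.

The body $P_t$ depends continuously on $t$ and has non-empty interior. The set of $t$ for which it is an ellipse is therefore closed, and so is the set for which it is a triangle or a quadrilateral. By connectedness, some $P_t$ is a polygon with at least five vertices.

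Let $F$ be the set of minimizers of $c$ on $D$. It is the preimage of one boundary point of the ellipse $P_0$, so it is a pivot. Its image in $P_t$ is a vertex or an edge. At least three consecutive vertices of $P_t$ lie outside this image, and they provide the edge and the exposed point needed in Corollary 2.

*Case 4: every shadow is an ellipse.* On every plane through the origin, the support function of $D\subset\mathbb R^{k-1}$ is the sum of a linear function and a Euclidean norm. Its odd part is therefore linear, and its even part is a norm satisfying the parallelogram law. So $D$ is an ellipsoid. Thus $C$ has the form (7), and (9) fails:

$$\beta:=\Big(\frac{\cos^2\theta_{\min}}{\cos^2\theta_{\max}}-1\Big)^{1/2}>1 .$$

We now use the base defined by $a(u)=u_k$ and the map

$$\pi(u)=(b,c)=(u_1\cot\theta_1,\ u_{k-1}\cot\theta_{k-1}).$$

Its shadow is the unit disc. Over a point of the unit circle lies exactly one $u\in D$, and $\|u\|^2=(1+\beta^2b^2)/\cos^2\theta_{\min}$.

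Take $g=b$ and $h=1-b^2-c^2$. On the circle, $\psi$ is a positive multiple of $b/(1+\beta^2b^2)$. It has exactly two maximizers $y_1,y_2$, where $b=1/\beta$, and exactly two minimizers, where $b=-1/\beta$.

Put $y_3=(-1,0)$ and $F=D\cap\pi^{-1}(y_1)$. The arc between $y_1$ and $y_2$ contains $(1,0)$, which is not a maximizer. Each of the other two arcs contains a minimizer, and no $y_i$ is a minimizer. Lemma 4 applies. □

## 5 Growth rates for semialgebraic cones

In this section $C$ is semialgebraic. We use the Tarski–Seidenberg theorem, semialgebraic choice and $C^1$ cell decomposition, all of which can be found in [2]. We also need the quasi-convex decomposition with parameters of Kurdyka and Parusiński [5], in the following form.

> Let $X\subset\mathbb R^p\times\mathbb R^q$ be semialgebraic. Then $X$ is a finite union of sets $X^i$ such that, for every $T\in\mathbb R^p$, any two points $S,S'$ of the fiber $X^i_T\subset\mathbb R^q$ are joined in that fiber by a curve of length at most $\Lambda\|S-S'\|$. The constant $\Lambda$ depends only on the dimensions, and not on $X$.

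The next lemma adapts, to a moving matrix, the principle that the critical value is constant along curves of critical vectors. Compare [9, Proposition 8] and the proof of [7, Theorem 3.1].

**Lemma 5** *Let $Q\subset\mathbb R^k$ be a semialgebraic closed convex cone, $e$ a unit vector and $\eta>0$. Let $Z(Q,e,\eta)$ be the set of $S\in\mathrm{Sym}(k)$ for which some unit vector $u$ satisfies*

$$u\in Q,\qquad Su\in Q^+,\qquad\langle u,Su\rangle=0,\qquad\|u-e\|\le\eta. \tag{10}$$

*If a curve of length $l$ in $Z(Q,e,\eta)$ joins $S_0$ to $S_1$, then $|\langle e,(S_1-S_0)e\rangle|\le2\eta l$.*

*Proof* Choose $u$ in (10) as a semialgebraic function of $S$. Partition $Z(Q,e,\eta)$ into finitely many $C^1$ submanifolds on each of which this function is $C^1$, and hence locally Lipschitz. Parametrize the curve $S(t)$ by arc length.

A subset of $\mathbb R$ has at most countably many isolated points. So, for almost every $t$, the derivative $\dot S(t)$ exists and there are $t'\to t$, $t'\ne t$, with $S'=S(t')$ in the same submanifold as $S=S(t)$. Let $u',u$ be the corresponding vectors. Both $\langle Su,u'\rangle$ and $\langle S'u',u\rangle$ are non-negative, so

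$$|\langle u,(S-S')u'\rangle|\le\langle Su,u'\rangle+\langle S'u',u\rangle=-\langle Su-S'u',u-u'\rangle=O(|t-t'|^2).$$

It follows that $\langle u,\dot S(t)u\rangle=0$. Hence

$$|\langle e,\dot S(t)e\rangle|=|\langle e-u,\dot S(t)(e+u)\rangle|\le2\eta\|\dot S(t)\|,$$

and integration finishes the proof. □

Write $A$ in blocks according to $x=(u,w)$, and form the Schur complement:

$$A=\begin{bmatrix}A_{11}&G^T\\G&A_{22}\end{bmatrix},\qquad S(\lambda)=A_{11}-\lambda I-G^T(A_{22}-\lambda I)^{-1}G .$$

Since $K^+=C^+\times\{0\}$, elimination of $w$ shows that, for $\lambda\notin\mathrm{spec}(A_{22})$,

$$\lambda\in\sigma(A,K)\iff0\in\sigma(S(\lambda),C). \tag{11}$$

**Proposition 3** *Let $C$ be a semialgebraic proper cone. There is an integer $N$, depending only on $C$, with the following property for all $m$ and $A$. A compact interval of length $r>0$, at distance at least $r$ from every eigenvalue of $A_{22}$, contains at most $N$ elements of $\sigma(A,C\times\mathbb R^m)$.*

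*Proof* Let $\Lambda$ be the constant of the decomposition theorem for $\mathrm{Sym}(k)\times\mathrm{Sym}(k)$, with lengths measured in the operator norm. Put $\eta=1/(64\Lambda)$ and fix a finite $\eta$-net of the unit sphere of $\mathbb R^k$. For each $e$ in the net, decompose the semialgebraic set

$$\{(T,S):T\text{ is positive definite and }S\in Z(TC,e,\eta)\}.$$

Let $N$ be the total number of pieces. It depends only on $C$.

Consider an interval as in the statement. On it,

$$W(s):=-\frac{d}{ds}S(s)=I+G^T(A_{22}-sI)^{-2}G .$$

The distances from two points of the interval to any eigenvalue of $A_{22}$ differ by a factor of at most two. Fix $s_0$ in the interval and put $T=W(s_0)^{1/2}$. Then $\frac14T^2\preceq W(s)\preceq4T^2$ throughout the interval. The matrices $\tilde S(\lambda)=T^{-1}S(\lambda)T^{-1}$ consequently satisfy

$$\tfrac14(\lambda'-\lambda)I\preceq\tilde S(\lambda)-\tilde S(\lambda')\preceq4(\lambda'-\lambda)I\qquad(\lambda<\lambda'). \tag{12}$$

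If $\lambda\in\sigma(A,K)$, then $0\in\sigma(\tilde S(\lambda),TC)$, by (11) and the identity $(TC)^+=T^{-1}C^+$. So $(T,\tilde S(\lambda))$ belongs to one of the $N$ pieces.

Suppose that two values $\lambda<\lambda'$ give the same piece, associated with $e$. Lemma 5 and (12) yield

$$\tfrac14(\lambda'-\lambda)\le\big\langle e,(\tilde S(\lambda)-\tilde S(\lambda'))e\big\rangle\le2\eta\Lambda\cdot4(\lambda'-\lambda)=\tfrac18(\lambda'-\lambda),$$

which is impossible. □

*Remark 2* Let $m\ge1$ and $\omega=\lambda_{\min}(A,L)$, the smallest eigenvalue of $A_{22}$. List the local minimal values as $\lambda_1<\lambda_2<\cdots$. By (2) and Proposition 3,

$$0\le\omega-\lambda_{j+N}<\tfrac12(\omega-\lambda_j)$$

whenever $\lambda_{j+N}$ exists. The values thus approach $\omega$ geometrically, at a rate independent of $m$ and $A$.

**Theorem 3** *For every semialgebraic proper cone $C$ there is a constant $\gamma$ such that*

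$$\mathrm{card}[\sigma(A,C\times\mathbb R^m)]\le\gamma(m+1)\qquad\forall m\ge0,\ \forall A\in\mathrm{Sym}(k+m).$$

*If in addition $C$ is not polyhedral, then $m+2\le\kappa(C\times\mathbb R^m)\le\gamma(m+1)$.*

*Proof* The set $\{S\in\mathrm{Sym}(k):0\in\sigma(S,C)\}$ is semialgebraic. Membership in it is determined by the signs of finitely many polynomials $R_1,\dots,R_p$ that depend only on $C$.

The entries of $S(\lambda)$ have the common denominator $\det(A_{22}-\lambda I)$ and numerators of degree at most $m+1$. Each rational function $R_i(S(\lambda))$ therefore vanishes identically or has at most $(m+1)\deg R_i$ zeros. Let $Y$ consist of the eigenvalues of $A_{22}$ and the zeros of those functions that do not vanish identically.

Near a point outside $Y$, all the signs are constant. If such a point belonged to $\sigma(A,K)$, then by (11) a whole neighborhood would, contradicting Proposition 3. Hence $\sigma(A,K)\subset Y$, and $Y$ has at most $m+(m+1)\sum_i\deg R_i$ elements. The lower bound is Theorem 1. □

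*Remark 3* Some tameness assumption is needed for the upper bound. Let $D$ be the closed convex hull of the points $(\cos\frac1i,\sin\frac1i)$, $i\ge1$, in the $(b,c)$-plane. Each of these points is an isolated zero of the non-negative function $1-b^2-c^2$ on $D$, so this function has arbitrarily many disjoint wells. The perturbation in Step 1 of Proposition 1 makes their values distinct, and thus $\kappa(C)=\infty$.

Our last result shows that the geometric rate in Remark 2 is of the right order for every non-polyhedral semialgebraic cone. For $m\ge1$ put

$$\kappa_\varepsilon(K)=\sup_{\|A\|\le1}\mathrm{card}\{\lambda\in\sigma_{\rm locmin}(A,K):\lambda\le\lambda_{\min}(A,L)-\varepsilon\}.$$

**Theorem 4** *Let $C$ be a non-polyhedral semialgebraic proper cone. There are $\gamma_1,\gamma_2>0$, depending only on $C$, such that for all $m\ge1$ and $0<\varepsilon\le1/2$,*

$$\gamma_1\min\{m,\log(1/\varepsilon)\}\le\kappa_\varepsilon(C\times\mathbb R^m)\le\gamma_2\min\{m,\log(1/\varepsilon)\}.$$

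*Proof* If $\|A\|\le1$, the values being counted lie in $[\omega-2,\omega-\varepsilon]$, where $\omega=\lambda_{\min}(A,L)$. This set is covered by $\lceil\log_2(2/\varepsilon)\rceil$ intervals of the form $[\omega-2r,\omega-r]$. Proposition 3 and Theorem 3 give the upper bound.

For the lower bound, take a shadow $P$ that is not a polygon. Its boundary is a finite union of points and $C^2$ arcs, so it has a point of positive curvature. Choose affine coordinates $(b,c)$ in which $P\subset\{c\ge0\}$ and the boundary near that point is the graph $c=b^2+o(b^2)$. Then $(b,2b^2)\in P$ for small $b$. By convexity and compactness, $P\subset\{c\ge\alpha b^2\}$ for some $\alpha>0$.

Regard $b,c$ as linear forms on $\mathbb R^k$. For a small $\delta>0$, depending only on $C$, use (3) with

$$f=a^2,\qquad d_j=\delta^{6j},\qquad\ell_j=16\,\delta^{-2j}(\delta^jb-c).$$

Put $d_0=1$ and $W_j=\{u\in D:\ell_j(u)>0\}$. We check the conditions of Lemma 2 for $(W_j,d_j,d_{j-1})$.

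Over the point $(\delta^j/4,\delta^{2j}/8)\in P$ one has $\ell_j=2$. There $\Phi_{d_j}\le1+\delta^6\|u\|^2-2<0$ for small $\delta$, which is (b).

On $\mathrm{cl}\,W_j$ one has $\alpha b^2\le c\le\delta^jb$, so $0\le b\le\delta^j/\alpha$ and $0\le c\le\delta^{2j}/\alpha$. With $\Gamma=256/\alpha^2$, it follows that

$$\ell_i^2\le\Gamma\delta^{2(j-i)}\quad(i<j),\qquad\frac{d_i}{d_j}\,\ell_i^2\le\Gamma\delta^{2(i-j)}\quad(i\ge j).$$

For $t\ge d_j$ and small $\delta$, we get on $\mathrm{cl}\,W_j$

$$\sum_{i\ne j}\frac{d_i}{d_i+t}\,\ell_i^2\le\frac{2\Gamma\delta^2}{1-\delta^2}<\frac12 .$$

The remaining term $i=j$ vanishes on $\mathrm{bd}\,W_j$. For $t=d_{j-1}$ it is at most $\Gamma\delta^6<1/2$ on $\mathrm{cl}\,W_j$. Since $f=1$ on $D$, conditions (a) and (c) follow.

Thus $A$ has a local minimal value in $(-\delta^{6(j-1)},-\delta^{6j})$ for each $1\le j\le m$, while $\lambda_{\min}(A,L)=d_m>0$. Since $d_j\|\ell_j\|^2=O(\delta^{2j})$, one has $\|A\|\le M$ for a constant $M$ independent of $m$. The matrix $A/M$ shows that

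$$\kappa_\varepsilon(K)\ge\min\Big\{m,\Big\lfloor\frac{\log(1/(M\varepsilon))}{6\log(1/\delta)}\Big\rfloor\Big\}.$$

This proves the lower bound for $\varepsilon$ below a threshold depending only on $C$. For the remaining $\varepsilon\le1/2$ it suffices to know that $\kappa_\varepsilon(K)\ge1$, which the form $q_A(u,w)=\|w\|^2$ shows. □
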